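\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\AV}{\overline{VoI}}

\begin{document}

\title{On Near-Clairvoyant Scheduling for Value of Information in Status Update Systems with Long Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When update packets differ in value and lose it with time, a transmitter must decide which of them to send and in what order. We study this decision for the additive value of information (VoI) of Zou, Ozel and Subramaniam as the deadline $D$ grows. Arrivals are Poisson, service times are known on arrival, value per unit of service time is bounded, and the descend function is arbitrary apart from a finite initial slope. For bounded service times and almost every arrival rate, we prove that a non-preemptive index rule using no traffic statistics is within an \textit{additive constant} of the best schedule that may preempt and knows the entire future. The optimum itself grows linearly in $D$. For service times with an exponential moment, the gap is $O(\log D)$. Under overload, when the value-to-service ratio has a positive density at the capacity threshold, we determine the optimal average VoI through its second term, which is an explicit multiple of $D^{1/3}$. In that regime, the corresponding loss is asymptotically at least $1.86$ times as large for every causal policy that must accept or reject packets on arrival.
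\end{abstract}

\section{Introduction}

A monitoring link often carries updates of very different importance, such as routine readings, precise measurements and alarms. The more informative packets may also be the longer ones. If the link cannot carry them all, the transmitter has to weigh the value of each packet against its size and the time it has already waited.

The age of information (AoI) \cite{kaul,costa} accounts only for the last of these. Zou, Ozel and Subramaniam \cite{zou} proposed a metric that accounts for all three. Each packet has a random initial value, which determines its service time and descends to zero at a deadline $D$. The value of information (VoI) is the sum of the current values of the received packets. They evaluated the average VoI for M/G/1/1, M/G/1/2 and M/G/1/$2^*$ under linear descend. In their examples, the ranking of these disciplines changes with the value distribution, and rejecting a class of packets sometimes helps. This leaves open how packets should be managed and how much VoI can be obtained.

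In this paper, we answer both questions for long deadlines. We assume Poisson arrivals, a bounded ratio of value $V$ to service time $S$, an exponential moment for $S$, and a descend function with finite initial slope. Let $mD$ be the area under the value curve of a packet with unit value. Our rule serves, without preemption, the waiting packet with the largest
\begin{align}\label{index}
t_i+mD\log(V_i/S_i),
\end{align}
where $t_i$ is its generation time. This is last come first serve with shifted time stamps. For almost every arrival rate, no schedule improves on it by more than $O(1)$ if $S$ is bounded, or by more than $O(\log D)$ in general, even with preemption and knowledge of the future (Theorem~\ref{main}). Under overload and a positive density condition, the optimum falls short of the fluid bound by an explicit multiple of $D^{1/3}$ (Theorem~\ref{cube}), and causal admission control on arrival falls short by a strictly larger multiple (Theorem~\ref{commit}).

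We note that greedy rules for decaying rewards have been studied before. Dalal and Jordan \cite{dalal} show that a greedy rule is optimal in a Markovian queue with exponentially decaying rewards. For a batch of jobs with general decay, Master, Chan and Bambos \cite{master} prove NP-hardness and give multiplicative guarantees for myopic rules. Gafni and Yaish \cite{gafni} study competitive ratios for discounted packets, and Arafa and Yates \cite{arafa} optimize age and value for a server that blocks arrivals while busy. Rule (\ref{index}) is the greedy value-per-size rule for an exponential surrogate of the reward. Its form resembles the boost policies of Yu and Scully \cite{boost}, which shift the time stamps of first come first serve. What is new here is the bounded gap to a clairvoyant schedule for non-exponential decay. It rests on Lemma~\ref{delay}, which controls the ages of the served packets under \textit{every} schedule. Our first step, crediting value while a packet is being served, is a standard relaxation \cite{goemans}.

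Previous work on arrival control is related to our second-order results. Kim and Randhawa \cite{kim} found a cube-root loss for dynamic pricing in a queue, and Qu and Varma \cite{qu} proved bounds of matching order for general queue-dependent arrival rates. Our proof of Theorem~\ref{commit} uses a Brownian drift control problem of the kind in \cite{kim}. Spencer, Sudan and Xu \cite{spencer} showed that future information can greatly improve admission control. In our model, postponing rejections recovers essentially all of that advantage. The constant in Theorem~\ref{cube} is the mean maximum of Brownian motion with parabolic drift \cite{daniels,janson}. Such drifts also appear in Newell's study of a queue passing through saturation \cite{newell}. Here the input is stationary, and the parabola is produced by aging.

\section{System Model}

Packets are generated at the epochs $t_i$ of a Poisson process with rate $\lambda$ and are sent through a single server. The system starts empty and the buffer is unlimited. Packet $i$ has initial value $V_i>0$ and service time $S_i>0$, both known at $t_i$. The pairs $(V_i,S_i)$ are independent copies of $(V,S)$, independent of the epochs. The packet is received at $t_i+T_i$, with $T_i=\infty$ if it is never completed.

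\subsection{Value of a Packet}

At age $\tau$, packet $i$ has value $V_if(\tau/D)$. The descend function $f$ is nonincreasing, satisfies $f(0)=1$, and vanishes on $[1,\infty)$. We assume that $f(x)\ge 1-\kappa x$ for some $\kappa\ge1$. This includes the linear descend, all concave descends, and all convex descends with finite initial slope. As in \cite{zou},
\[
VoI(t)=\sum_{i:\,t_i+T_i\le t}V_i\,f\big((t-t_i)/D\big).
\]
Define
\[
m=\int_0^1f(x)\,dx,\qquad \alpha=\frac1{mD},\qquad G(u)=\frac1m\int_{mu}^\infty f(x)\,dx .
\]
Packet $i$ contributes the area $V_iG(\alpha T_i)/\alpha$ to the VoI curve. Hence the average VoI is
\begin{align}\label{avg}
\AV=\limsup_{H\to\infty}\frac1H\int_0^H\E[VoI(t)]\,dt
=\limsup_{H\to\infty}\frac1{\alpha H}\,\E\sum_{t_i\le H}V_i\,G(\alpha T_i).
\end{align}
Our lower bounds hold for the lower limit as well. The function $G$ is nonincreasing and $1$-Lipschitz. Both $G(u)$ and $e^{-u}$ lie between $1-u$ and $1-u+\kappa u^2/2$, so
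\begin{align}\label{Gexp}
|G(u)-e^{-u}|\le \kappa u^2/2 .
\end{align}

\subsection{Service Times and Schedules}

Let $R=V/S$. Throughout, we assume that $R\le\bar r$ for a constant $\bar r$, and that $\E[e^{cS}]<\infty$ for some $c>0$. The dependence between $V$ and $S$ is otherwise arbitrary, and the relation $S=g(V)$ of \cite{zou} is a special case. We set $\ell_D=1$ if $S$ is bounded and $\ell_D=\log D$ otherwise.

A \textit{schedule} assigns the server at each instant to at most one generated, unfinished packet. It may idle, discard, preempt and resume, randomize, and depend on the whole future. We write $\AV^*$ for the supremum of (\ref{avg}) over all schedules.

The \textit{index rule} starts the waiting packet with the largest index (\ref{index}) whenever the server is free, and serves it to completion. Its average VoI is $\AV^{\rm ind}$. The rule uses neither $\lambda$ nor the law of $(V,S)$.

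\subsection{The Capacity Threshold}

Let $\rho(y)=\lambda\E[S\one\{R>y\}]$ be the load of the packets with ratio above $y$. Under overload, $\lambda\E[S]>1$, define
\[
\gamma=\inf\{y:\rho(y)\le1\}>0,\qquad \Lambda(y)=y+\lambda\E[(V-yS)^+],\qquad \Gamma=\Lambda(\gamma).
\]
We have $\Lambda'=1-\rho$ almost everywhere. The number $\Gamma$ is the largest rate at which initial value can be delivered, and $mD\Gamma$ is the fluid bound on the average VoI.

We call $\lambda$ \textit{regular} if $\lambda\E[S]<1$, or if $\lambda\E[S]>1$ and $\liminf_{y\to\gamma,\,y\ne\gamma}|\rho(y)-1|/|y-\gamma|>0$. In the second case, monotonicity of $\rho$ gives $c_0\in(0,1]$ such that
\begin{align}\label{reg}
|\rho(\gamma e^z)-1|\ge c_0\min(|z|,1)\qquad\text{for all real }z.
\end{align}
For every law of $(V,S)$, almost every $\lambda$ is regular; see Appendix A.

\section{Evaluating VoI for General Descend Functions}

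In this section, we prove the main result.

\begin{Theorem}\label{main}
Under the assumptions of Section II, let $\lambda$ be regular. Then, as $D\to\infty$,
\[
0\le \AV^*-\AV^{\rm ind}=O(\ell_D).
\]
In particular, the gap is bounded if $S$ is bounded. The implied constant depends only on $\lambda$, $f$ and the law of $(V,S)$.
\end{Theorem}

The case $\lambda\E[S]<1$ is simple. Every schedule has $\AV\le\lambda\E[V]/\alpha$, and packet $i$ falls short of the area $V_i/\alpha$ by at most $\bar rS_i\min(T_i,D)$. Under the index rule,
\[
\sum_{t_i\le H}S_i\min(T_i,D)\le\sum_{t_i\le H}S_i^2+\int_0^{H+D}(\text{workload at }t)\,dt .
\]
The workload is that of a stable M/G/1 queue, so the gap is $O(1)$.

From now on we assume overload and (\ref{reg}). Fix $0<\theta\le1/(90\kappa)$ and put
\[
y_0=\gamma e^{-\theta},\qquad b=\theta/\alpha,\qquad \bar a=\alpha^{-1}\log(\bar r/y_0).
\]
We take $D$ large, so that $\alpha\le1$. Positive constants $C,c$ may depend on $\theta$, but not on $D$ or on the schedule. For a process $X$ we write $\av{X}=H^{-1}\int_0^H\E[X(t)]\,dt$. In relations between such averages, we omit terms that vanish as $H\to\infty$ with $D$ fixed.

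\subsection{Work Above a Level}

The \textit{level} of packet $i$ at time $t\ge t_i$ is $R_ie^{-\alpha(t-t_i)}$. The order of two levels never changes, and the index rule selects the highest level. A packet with level above $y_0$ has age less than $\bar a$.

For the packet in service at time $t$, let $R(t)$ be its ratio, $u(t)$ its age multiplied by $\alpha$, and $Y(t)=R(t)e^{-u(t)}$ its level. All three are zero when the server idles. While packet $i$ is served, $u(t)\le\alpha T_i$. Without preemption, also $u(t)\ge\alpha T_i-\alpha S_i$. Therefore
\begin{align}\label{frac}
\alpha\av{VoI}\le\av{R\,G(u)}\ \text{ for every schedule},\qquad
\alpha\av{VoI}\ge\av{R\,G(u)}-\alpha\lambda\E[VS]\ \text{ for the index rule}.
\end{align}

Let $A_y(t,r)$ be the total size of the packets generated in $[t-r,t]$ whose level at time $t$ exceeds $y$. Set
\[
W_y(t)=\sup_{r\ge0}\,[A_y(t,r)-r].
\]
This quantity does not depend on the schedule. For $y\ge y_0$ and $t\ge\bar a$, its mean is a number $w(y)$ independent of $t$. The function $w$ is nonincreasing and vanishes for $y\ge\bar r$. For $y>\gamma$, $W_y(t)$ is at most the workload of an M/G/1 queue fed by the packets with $R>y$. The Pollaczek--Khinchine formula gives
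\begin{align}\label{PK}
w(y)\le\frac{\lambda\E[S^2]}{2(1-\rho(y))},\qquad y>\gamma .
\end{align}

Let $U_y(t)$ be the unserved work of all generated packets, discarded or not, whose level at time $t$ exceeds $y$. The \textit{excess} of the schedule is $\Delta_y(t)=U_y(t)-W_y(t)$. We will compare all schedules with the number
\begin{align}\label{J}
J=\Lambda(y_0)-\alpha y_0w(y_0)-\alpha\int_{y_0}^{\bar r}w(y)\,dy .
\end{align}

\begin{Lemma}\label{cons}
Every schedule has $\Delta_y(t)\ge0$ and
\begin{align}\label{conseq}
\av{\max(Y,y_0)}=J-\alpha y_0\av{\Delta_{y_0}}-\alpha\int_{y_0}^{\bar r}\av{\Delta_y}dy .
\end{align}
The index rule has $\av{\Delta_y}\le C\ell_D$ for all $y\ge y_0$.
\end{Lemma}

\begin{IEEEproof}
At most $r$ units of the work $A_y(t,r)$ are served by time $t$. Hence $U_y(t)\ge W_y(t)$.

Consider $\Phi(t)=\int_{y_0}^{\bar r}U_y(t)\,dy$, which weights each unit of unserved work by $(\text{level}-y_0)^+$. It jumps by $(V_i-y_0S_i)^+$ at $t_i$. Service decreases it at rate $(Y-y_0)^+$, and aging decreases it at rate $\alpha(y_0U_{y_0}+\Phi)$. Since $\E[\Phi(H)]$ is bounded in $H$,
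\[
\lambda\E[(V-y_0S)^+]=\av{(Y-y_0)^+}+\alpha y_0\av{U_{y_0}}+\alpha\av{\Phi}.
\]
Substituting $U_y=W_y+\Delta_y$ gives (\ref{conseq}).

For the index rule, fix $t$ and $y\ge y_0$ with $U_y(t)>0$. Call a packet generated by time $t$ \textit{high} if its level at $t$ exceeds $y$. Let $s\ge t-\bar a$ be the start of the current period during which unfinished high work is present. In $[s,t]$ the server does not idle and starts only high packets. Thus $U_y(t)\le A_y(t,t-s)-(t-s)+\hat S(t)$, where $\hat S(t)$ is the largest size of a packet in service during $[t-\bar a,t]$. So $\Delta_y\le\hat S$, which settles the bounded case.

In general, packet $i$ can contribute to $\hat S(t)$ only for $t$ in an interval of length $S_i+\bar a$. Hence $\langle\hat S\rangle\le x+\lambda\E[S(S+\bar a)\one\{S>x\}]$ for every $x>0$. Take $x=C\log D$.
\end{IEEEproof}

\subsection{Location of the Maximum}

We next describe all the variables $W_y$ through one process. Place Poisson points on the real line at rate $\lambda$, with marks distributed as $(V,S)$. Keep a point at position $v$ if its ratio exceeds $\gamma e^{\alpha v}$. Let $\xi(0)=0$, and for $v<v'$ let $\xi(v')-\xi(v)$ be the total size of the kept points in $(v,v']$, minus $v'-v$.

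A packet of age $r$ has level above $y$ exactly when $R>ye^{\alpha r}$. With $v_y=\alpha^{-1}\log(y/\gamma)$, we therefore have, for $y\ge y_0$ and $t\ge\bar a$,
\begin{align}\label{law}
\big(A_y(t,r)-r\big)_{r\ge0}\ \stackrel{d}{=}\ \big(\xi(v_y+r)-\xi(v_y)\big)_{r\ge0}.
\end{align}
The mean $\E[\xi(v)]=\int_0^v(\rho(\gamma e^{\alpha x})-1)\,dx$ is largest at $v=0$. Define
\[
\varepsilon(a)=\E\Big[\Big(\sup_{|v|\ge a}\xi(v)\Big)^+\Big],\qquad \mu=\varepsilon(0)=\E\Big[\sup_v\xi(v)\Big].
\]

\begin{Lemma}\label{loc}
For $0\le a\le1/\alpha$, we have $\varepsilon(a)\le C\alpha^{-1/3}\exp(-c\alpha^2a^3)$. In particular,
\begin{align}\label{epsint}
\int_0^b\varepsilon(a)\,da\le C/\alpha,\qquad \varepsilon(b)\le\varepsilon(b/2)\le C .
\end{align}
\end{Lemma}
The proof is in Appendix B.

\subsection{Ages of the Served Packets}

Lemma~\ref{cons} concerns the surrogate reward $Re^{-u}$. By (\ref{Gexp}), passing to the true reward requires a bound on squared ages. The next lemma gives this bound for any schedule in terms of its own excess.

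\begin{Lemma}\label{delay}
Every schedule satisfies
\begin{align}
\av{\one\{Y\le y_0\}}&\le\frac{2\alpha}{\theta}\av{\Delta_{y_0}}+C\alpha,\label{d1}\\
\av{u^2\one\{Y>y_0\}}&\le2\alpha\log(\bar r/y_0)\av{\Delta_{y_0}}+C\alpha.\label{d2}
\end{align}
\end{Lemma}

\begin{IEEEproof}
Write $Z_t(r)=A_{y_0}(t,r)-r$ and take $t\ge\bar a+2b$. Since $v_{y_0}=-b$, the process $Z_t(r)-Z_t(b)$ has the law of $\xi(r-b)$. Restricting the supremum of $Z_t$ to $|r-b|\le a$ therefore reduces its mean by at most $\varepsilon(a)$. Thus
\begin{align}\label{window}
\E\Big[U_{y_0}(t)-\sup_{|r-b|\le a}Z_t(r)\Big]\le\E[\Delta_{y_0}(t)]+\varepsilon(a),\qquad 0\le a\le b .
\end{align}

Let $N(t)$ be the amount of time in $[t-b/2,t]$ during which $Y\le y_0$. None of this time is spent on the work $A_{y_0}(t,r)$. Hence $U_{y_0}(t)\ge Z_t(r)+N(t)$ for every $r\ge b/2$. By (\ref{window}), $\E[N(t)]\le\E[\Delta_{y_0}(t)]+\varepsilon(b/2)$. Since $\av{N}=(b/2)\av{\one\{Y\le y_0\}}$, this proves (\ref{d1}).

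Call work \textit{live} at time $s$ if it was generated before $s$ and will be served after $s$, at a moment when its level exceeds $y_0$. Let $L(s)$ be its amount. We claim that, on every sample path,
\begin{align}\label{live}
L(t-r)+Z_t(r)\le U_{y_0}(t).
\end{align}
Indeed, the work $L(t-r)$ and the work $A_{y_0}(t,r)$ are disjoint, and at most $r$ units of them are served by time $t$. Whatever remains has level above $y_0$ at time $t$. For the live work, this holds because it is served later at such a level and levels only decrease.

Let $L_a(s)$ be the part of $L(s)$ whose age at $s$ exceeds $a$. This work is live throughout $[s-a,s]$. Put $a'=\min(a/2,b)$ and $t=s+b-a'$. If $|r-b|\le a'$, then $t-r\in[s-a,s]$. Applying (\ref{live}) to all these $r$ gives
\[
L_a(s)\le U_{y_0}(t)-\sup_{|r-b|\le a'}Z_t(r).
\]
By (\ref{window}), $\av{L_a}\le\av{\Delta_{y_0}}+\varepsilon(a')$. Also $L_a=0$ for $a\ge\bar a$.

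A unit of work served at age $\tau$ with level above $y_0$ is counted in $L_a$ for a duration $(\tau-a)^+$, and $\int_0^\infty(\tau-a)^+da=\tau^2/2$. Consequently,
\[
\av{u^2\one\{Y>y_0\}}\le2\alpha^2\int_0^{\bar a}\av{L_a}da
\le2\alpha^2\bar a\av{\Delta_{y_0}}+2\alpha^2\Big(2\int_0^b\varepsilon(a)\,da+\bar a\,\varepsilon(b)\Big).
\]
Now (\ref{d2}) follows from (\ref{epsint}).
\end{IEEEproof}

\subsection{Average VoI for the Index Rule}

By (\ref{Gexp}) and $G\ge0$,
\[
R\,G(u)\ge\max(Y,y_0)-\tfrac12\kappa\bar r\,u^2\one\{Y>y_0\}-y_0\one\{Y\le y_0\}.
\]
For the index rule, Lemma~\ref{cons} shows that the first term has average at least $J-C\alpha\ell_D$. Lemma~\ref{delay} bounds the averages of the other two terms by $C\alpha\ell_D$. From (\ref{frac}),
\begin{align}\label{lower}
\AV^{\rm ind}\ge J/\alpha-C\ell_D .
\end{align}

\subsection{Average VoI for an Arbitrary Schedule}

A schedule might try to profit from ages at which $G(u)>e^{-u}$. We show that, up to $O(\alpha)$, this profit is at most the cost of the excess it creates.

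Put $y_1=\gamma e^\theta$ and cap the ratios by setting $\tilde R=\min(R,y_1)$ and $\tilde V=\tilde RS$. A tilde denotes a quantity of the capped system, run with the same service decisions. Its load function equals $\rho$ below $y_1$ and vanishes from $y_1$ on. It thus has the same $\gamma$ and satisfies (\ref{reg}). Hence (\ref{conseq}) and Lemma~\ref{delay} apply to it with $y_1$ in place of $\bar r$. Since $G\le1$,
\begin{align}\label{cap}
\av{R\,G(u)}\le\lambda\E[V-\tilde V]+\langle\tilde R\,G(u)\rangle .
\end{align}

We have the pointwise bound
\begin{align}\label{point}
\tilde R\,G(u)\le\max(\tilde Y,y_0)+2\kappa y_1\big(u^2\one\{\tilde Y>y_0\}+\theta^2\one\{\tilde Y\le y_0\}\big).
\end{align}
If $\tilde Y>y_0$ or $u\le2\theta$, this follows directly from (\ref{Gexp}). Otherwise, $\tilde RG(u)\le y_1G(2\theta)\le y_0+2\kappa y_1\theta^2$.

Since $\log(y_1/y_0)=2\theta$, Lemma~\ref{delay} bounds the average of the last parenthesis in (\ref{point}) by $6\theta\alpha\langle\tilde\Delta_{y_0}\rangle+C\alpha$. Combining this with (\ref{conseq}) gives
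\begin{align}\label{absorb}
\langle\tilde R\,G(u)\rangle\le\tilde J-\alpha\,(y_0-12\kappa\theta y_1)\,\langle\tilde\Delta_{y_0}\rangle+C\alpha\le\tilde J+C\alpha .
\end{align}
The last step uses $\tilde\Delta_{y_0}\ge0$ and $12\kappa\theta e^{2\theta}\le12e^2/90<1$.

It remains to remove the cap. We have $\tilde\Lambda(y_0)+\lambda\E[V-\tilde V]=\Lambda(y_0)$. We also have
\[
w(y)\le\tilde w(y)+w(y_1),\qquad y\ge y_0 .
\]
For $y\ge y_1$, this follows from monotonicity. For $y<y_1$, the processes $A_y(t,r)$ and $\tilde A_y(t,r)$ agree almost surely up to $r_1=\alpha^{-1}\log(y_1/y)$. By (\ref{law}), the supremum of the increment of $A_y(t,r)-r$ from $r_1$ onward has mean $w(y_1)$, which proves the inequality.

Finally, $w(y_1)\le C$ by (\ref{PK}). Hence $\tilde J+\lambda\E[V-\tilde V]\le J+C\alpha$. Together with (\ref{frac}), (\ref{cap}) and (\ref{absorb}), this yields
\begin{align}\label{upper}
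\AV^*\le J/\alpha+C .
\end{align}
Inequalities (\ref{lower}) and (\ref{upper}) prove Theorem~\ref{main}. \hfill$\blacksquare$

The proof uses the priority order only for levels above $y_0$, and $\theta$ may be arbitrarily small. So the theorem remains true if the rule deletes waiting packets whose level has fallen to any fixed number in $(0,\gamma)$. The constant then also depends on that number.

\section{Evaluating the Loss from the Fluid Bound}

In this section we assume overload and that $\rho$ is differentiable at $\gamma$, with $\rho'(\gamma)=-\beta<0$. Then $\rho(\gamma)=1$, $\Pr[R=\gamma]=0$, and $\lambda$ is regular. Define
\[
\sigma^2=\lambda\E[S^2\one\{R>\gamma\}],\qquad \Omega_D=\Big(\frac{\sigma^4\gamma^2mD}{\beta}\Big)^{1/3}.
\]

\subsection{Average VoI for Optimal Scheduling}

Let $\mathcal B$ be a standard two-sided Brownian motion. By \cite[Eq.~(2.5)]{janson},
\[
c_*=\E\Big[\max_{s\in\mathbb R}\big(\mathcal B(s)-s^2/2\big)\Big]=0.99619\ldots
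\]

\begin{Theorem}\label{cube}
Under the assumptions of Section II, let $\lambda\E[S]>1$ and $\rho'(\gamma)=-\beta<0$. Then both $\AV^*$ and $\AV^{\rm ind}$ equal
\[
mD\,\Gamma-(c_*+o(1))\,\Omega_D\qquad\text{as }D\to\infty .
\]
\end{Theorem}

Thus both terms depend on the descend function only through its area $m$.

\begin{IEEEproof}
By (\ref{lower}) and (\ref{upper}), both quantities are $J/\alpha+O(\log D)$. For $y_0\le y<\gamma$, (\ref{law}) gives
\[
w(y)=\frac{d(y)}{\alpha}+\mu-\delta(y),\qquad d(y)=\int_y^\gamma\frac{\rho(z)-1}{z}\,dz,\qquad 0\le\delta(y)\le\varepsilon(|v_y|).
\]
Here $d(y)/\alpha=-\E[\xi(v_y)]$, and $\delta(y)$ is the mean loss from restricting the supremum of $\xi$ to $v\ge v_y$. By Fubini's theorem,
\[
y_0d(y_0)+\int_{y_0}^\gamma d(y)\,dy=\int_{y_0}^\gamma(\rho(z)-1)\,dz=\Lambda(y_0)-\Gamma .
\]
By (\ref{epsint}), $y_0\delta(y_0)+\int_{y_0}^\gamma\delta(y)\,dy=O(1)$. For $\gamma<y\le\bar r$, we have $w(y)\le\min\{\mu,C/(y-\gamma)\}$ by (\ref{law}), (\ref{PK}) and (\ref{reg}). As $\mu\le C\alpha^{-1/3}$, this gives $\int_\gamma^{\bar r}w(y)\,dy=O(\log D)$. Substituting in (\ref{J}),
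\begin{align}\label{Jmu}
J/\alpha=mD\,\Gamma-\gamma\mu+O(\log D).
\end{align}

Let $\tau_0=(\sigma/(\alpha\beta\gamma))^{2/3}$ and $\hat\xi(s)=\xi(\tau_0s)/(\sigma\sqrt{\tau_0})$. Uniformly on $[-K,K]$, the mean of $\hat\xi(s)$ tends to $-s^2/2$ and its variance tends to $|s|$. The process has independent increments, and its jumps satisfy the Lindeberg condition because $\E[S^2]<\infty$. By the functional central limit theorem, it converges to $\mathcal B(s)-s^2/2$ on $[-K,K]$.

Doob's inequality bounds the second moments of the suprema on this interval, so their means converge too. By Lemma~\ref{loc}, restricting the supremum of $\hat\xi$ to $[-K,K]$ changes its mean by at most $Ce^{-cK^3}$ for large $D$. Letting $K\to\infty$ gives $\mu\sim c_*\sigma\sqrt{\tau_0}$. Since $\gamma\sigma\sqrt{\tau_0}=\Omega_D$, the result follows from (\ref{Jmu}).
\end{IEEEproof}

\subsection{Average VoI for Admission on Arrival}

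Call a causal schedule \textit{committed} if it admits or rejects each packet when it is generated, never discards an admitted packet, and has expected unfinished admitted work $o(H)$ at time $H$. Admission may depend on the whole past, and service may follow any causal preemptive order. Examples are M/G/1/1, M/G/1/2 and the class-based admission rules of \cite{zou}. Let $a_1$ be the largest zero of the Airy function $\mathrm{Ai}$, and put $c_A=2^{-1/3}|a_1|=1.8557\ldots$

\begin{Theorem}\label{commit}
Under the assumptions of Theorem~\ref{cube}, uniformly over committed schedules,
\[
\AV\le mD\,\Gamma-(c_A-o(1))\,\Omega_D\qquad\text{as }D\to\infty .
\]
\end{Theorem}

The proof is in Appendix C. Since $c_A/c_*>1.86$, every committed schedule falls behind the index rule by at least a constant multiple of $D^{1/3}$.

A fixed buffer costs more, even with packet replacement as in M/G/1/$2^*$. Suppose that $S\le\bar s$ and the system holds at most $k$ packets. In any interval of length $(k+1)\bar s$ without arrivals, the server idles for at least $\bar s$. Its idle fraction is therefore at least $p_0=e^{-\lambda(k+1)\bar s}/(k+1)$. Hence $\alpha\AV\le\lambda\E[(V-\gamma S)^+]+\gamma(1-p_0)=\Gamma-\gamma p_0$, and the loss is linear in $D$.

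\section{Numerical Results}

We evaluate the theorems for the three value distributions of \cite{zou}, with linear descend, so that $m=1/2$. The coefficients are rounded values of our formulas. They describe large $D$, and we make no claim about their accuracy at the deadline $D=3$ used in \cite{zou}.

\subsection{Uniform Values}

Let $V$ be uniform on $(0,10)$, $S=\log(1+V)$ and $\lambda=1$. The ratio $R$ increases with $V$, and the packets with $V>5.344$ have load one. We obtain $\gamma=2.893$, $\Gamma=3.572$, $\sigma^2=2.159$ and $\beta=0.627$. Up to $o(D^{1/3})$, the average VoI is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Best clairvoyant preemptive schedule & $1.786\,D-3.13\,D^{1/3}$\\
Index rule & $1.786\,D-3.13\,D^{1/3}$\\
Any committed schedule & at most $1.786\,D-5.83\,D^{1/3}$\\
M/G/1/1 without admission control & $0.948\,D$\\
\hline
\end{tabular}
\end{center}
The last coefficient is $m\lambda\E[V]/(1+\lambda\E[S])$. By Theorem~\ref{main}, the exact quantities in the first two rows differ by $O(1)$.

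\subsection{Exponential Values}

If $V$ is exponential and $S=V$, all ratios are equal and (\ref{index}) is non-preemptive last come first serve. Every rate with $\lambda\E[S]\ne1$ is regular. At these rates, this discipline with an unlimited buffer is within $O(\log D)$ of the clairvoyant optimum.

\subsection{Binary Values}

Suppose that there are two classes with deterministic service times and ratios $R_1>R_2$. The index rule gives class 1 a head start of $(D/2)\log(R_1/R_2)$ in the last come first serve order. Its gap is $O(1)$ at every rate except possibly the two at which the class 1 load or the total load equals one.

\section{Conclusion}

For Poisson arrivals, bounded service times and value-to-service ratios, and a descend function with finite initial slope, rule (\ref{index}) is within a constant of the clairvoyant optimal VoI at almost every arrival rate. Under overload with a positive density at the threshold, we also obtained the exact $D^{1/3}$ term of the optimum and showed that admission on arrival cannot attain it. We have not determined the gap at non-regular rates, or whether the logarithm for unbounded service times is necessary.

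\appendix

\subsection{Almost Every Arrival Rate Is Regular}

Let $\rho_1(y)=\E[S\one\{R>y\}]$ and $\gamma_1(z)=\inf\{y:\rho_1(y)\le z\}$ for $0<z<\E[S]$. Then $\gamma=\gamma_1(1/\lambda)$. Being monotone, $\gamma_1$ is differentiable at $1/\lambda$ for almost every $\lambda>1/\E[S]$. At such a rate, there is $M>0$ with $|\gamma_1(z)-\gamma|\le M|z-1/\lambda|$ for $z$ near $1/\lambda$.

For $y$ near $\gamma$, take $z=1/\lambda-(y-\gamma)/(2M)$. If $y>\gamma$, then $\gamma_1(z)<y$, so $\rho_1(y)\le z$. If $y<\gamma$, then $\gamma_1(z)>y$, so $\rho_1(y)>z$. In both cases $|\rho(y)-1|\ge\lambda|y-\gamma|/(2M)$.

\subsection{Proof of Lemma~\ref{loc}}

Choose $\eta_0,B>0$ such that $\lambda\E[e^{\pm\eta S}-1\mp\eta S]\le B\eta^2$ for $0<\eta\le\eta_0$. Enlarge $B$ so that $c_0/(4B)\le\eta_0$. On each half-line, $\exp\{\eta(\xi(v)-\E[\xi(v)]-B\eta|v|)\}$ is a supermartingale in $|v|$. Hence
\[
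M_\eta=\sup_v\big(\xi(v)-\E[\xi(v)]-B\eta|v|\big)\quad\text{satisfies}\quad\Pr[M_\eta>x]\le2e^{-\eta x}.
\]
Let $0<a\le1/\alpha$. By (\ref{reg}), $\E[\xi(v)]\le-c_0\alpha a|v|/2$ for $|v|\ge a$. With $\eta=c_0\alpha a/(4B)$, we get $\xi(v)\le M_\eta-c_0\alpha a^2/4$ for all such $v$. Therefore
\[
\varepsilon(a)\le\frac{8B}{c_0\alpha a}\exp\Big(-\frac{c_0^2\alpha^2a^3}{16B}\Big).
\]
This is the claimed bound for $a\ge a_0=\alpha^{-2/3}$. For $a<a_0$, Doob's inequality and $\E[\xi(v)]\le0$ give $\varepsilon(a)\le\varepsilon(a_0)+C\sqrt{a_0}\le C\alpha^{-1/3}$. This suffices because $\alpha^2a^3\le1$. Integrating the bound, and evaluating it at $b/2$, gives (\ref{epsint}).

\subsection{Proof of Theorem~\ref{commit}}

Fix $\eta\in(0,1/2)$, and put $u_0=\eta/\kappa$ and $\gamma'=(1-\eta)^3\gamma$. Then $1-G(u)\ge(1-\eta)\min(u,u_0)$. Call an admitted packet \textit{good} if $R_i>(1-\eta)\gamma$. Let $X(t)$ be the unfinished work of the good packets of age less than $u_0/\alpha$.

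Over $[0,H]$, let $I_1$ be the idle time, $I_2$ the work that leaves $X$ by reaching age $u_0/\alpha$, and $I_3$ the admitted work that is not good. Put $I=I_1+I_2+I_3$. The server spends at most $I$ time units away from the work in $X$. Let $\mathcal U$ be the unfinished admitted work at $H$, and let $\sum'$ run over the good packets generated by time $H$.

\subsubsection{Reduction to one variable}
The sum $\sum'S_i\min(\alpha T_i,u_0)$ is at least $\alpha\int_0^HX\,dt$ and at least $u_0I_2$. It is thus at least their convex combination with weights $1-\eta$ and $\eta$. The total admitted work is $H-I_1+\mathcal U$, and an admitted packet that is not good has $V_i-\gamma S_i\le-\eta\gamma S_i$. Together, these facts give
\begin{align}\label{acc}
\sum_{t_i\le H}V_iG(\alpha T_i)\le\gamma H+{\sum}'(V_i-\gamma S_i)-\gamma'\alpha\int_0^HX\,dt-c_\eta I+\gamma\,\mathcal U,
\end{align}
where $c_\eta>0$ does not depend on $D$.

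Let $h$ be continuously differentiable, with $h(0)=0$ and $2\|h'\|_\infty\le c_\eta$. Following $h(X(t))$ through admissions, service and removals due to age gives
\[
{\sum}'\big[h(X(t_i-)+S_i)-h(X(t_i-))\big]\le\int_0^Hh'(X)\,dt+\|h'\|_\infty(2I+\mathcal U).
\]
Combine this with (\ref{acc}) and bound each summand by its positive part. The schedule is causal, so $X(t-)$ is predictable and the Poisson compensation formula applies. Since $\E[\mathcal U]=o(H)$,
\begin{align}\label{ver}
\alpha\AV\le\sup_{x\ge0}\Big\{\gamma+h'(x)+\lambda\E\big[(V-\gamma S-h(x+S)+h(x))^+\big]-\gamma'\alpha x\Big\}.
\end{align}

\subsubsection{Choice of $h$}
The function $\psi(z)=\mathrm{Ai}(2^{1/3}(z-c_A+\eta))$ is positive on $[0,\infty)$ and satisfies $\psi''=2(z-c_A+\eta)\psi$. Hence $\phi_0=-\psi'/\psi$ satisfies $\phi_0^2/2-\phi_0'/2-z=-c_A+\eta$. The standard expansion $-\mathrm{Ai}'(x)/\mathrm{Ai}(x)=\sqrt x+1/(4x)+O(x^{-5/2})$ shows that $\phi_0>0$ and $0\le\phi_0'\le\eta$ beyond some point $z_0$.

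Let $\phi=\phi_0$ on $[0,z_0]$. Beyond $z_0$, let $\phi'$ be $\phi_0'$ multiplied by a continuous cutoff that decreases from one to zero on $[z_0,z_0+1]$. There we have $0<\phi\le\phi_0$ and $\phi'\ge0$. So $\phi$ is bounded, $\phi'$ is continuous with compact support, and
\begin{align}\label{ric}
\phi(z)^2/2-\phi'(z)/2-z\le-c_A+2\eta,\qquad z\ge0 .
\end{align}
Set $q=(\sigma^4/(\beta\gamma'\alpha))^{1/3}$ and $h'(x)=\sigma^2\phi(x/q)/(\beta q)$. For large $D$, we have $2\|h'\|_\infty\le c_\eta$.

\subsubsection{Expansion}
For each fixed $S$, uniformly in $x$,
\[
h(x+S)-h(x)=Sh'(x)+S^2h''(x)/2+o(q^{-2}),
\]
and the last two terms are bounded by $CS^2q^{-2}$. Since $\|h'\|_\infty\to0$ and $\Pr[R=\gamma]=0$, dominated convergence shows that the expression in braces in (\ref{ver}) equals
\[
\Lambda(\gamma+h'(x))-\sigma^2h''(x)/2-\gamma'\alpha x+o(q^{-2}),
\]
uniformly in $x$. Moreover, $\Lambda(\gamma+p)=\Gamma+\beta p^2/2+o(p^2)$. With $z=x/q$, the expression becomes
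\[
\Gamma+\gamma'\alpha q\,\big[\phi(z)^2/2-\phi'(z)/2-z\big]+o(\alpha^{2/3}).
\]
Since $\gamma'q=(1-\eta)^2\Omega_D$, (\ref{ric}) gives $\AV\le mD\Gamma-(c_A-2\eta)(1-\eta)^2\Omega_D+o(D^{1/3})$. The error does not depend on the schedule. Letting $\eta\to0$ completes the proof.

\end{document}
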